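# Memory Bounds for Hidden Markov Prediction and Optimality of Measure-State Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed to predict a hidden Markov model. Consider models with $n$ hidden states and $d$ letters, allow an average excess log-loss $\varepsilon$, and put $\ell=\min\{\log d,n\}/\varepsilon$. We prove that the worst-case memory is $\Theta\big(\log\binom{n+\ell}{n}\big)$, with absolute constants and without any mixing assumption. The same formula holds for total variation error $\sqrt\varepsilon$. The upper bound lifts the source to a measure-valued Markov system and quantizes the measure-state. It applies to every source of rank at most $n$ and holds on every individual sequence. The lower bound applies to randomized, time-varying predictors. We also find the leading constant on both sides of $\ell\approx n$. It is $1$ when $\ell$ is large but well below $n$, and $1/2$ when $\ell\gg n$ and $d\ge3$. In particular, a sliding window uses asymptotically optimal memory when $\ell\to\infty$ and $\ell=n^{o(1)}$.

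**Keywords.** hidden Markov models, sequence prediction, memory complexity, quantization, predictive states

**MSC codes.** 68Q32, 62M20, 93E11, 94A29.

## 1. Introduction

A recurrent predictor summarizes the past in a state of fixed size, whereas a predictor with a context window keeps the most recent letters verbatim. Hidden Markov models (HMMs) are a basic setting in which to compare the two. Sharan, Kakade, Liang and Valiant [21] showed that a window of $(\log n)/\varepsilon$ letters predicts every $n$-state HMM with average excess log-loss $\varepsilon$, and that this order of window length is necessary. Their lower bound does not cover predictors that choose what to remember. This leaves a basic question: *How much memory does near-optimal prediction of an HMM require, when the memory may be used in any way?*

In this paper we answer the question with an idea taken from the work of Akman, Saldi and Yüksel [1] on Transformer training. They lift non-Markovian token dynamics to Markovian dynamics on probability measures and replace the measures by a finite codebook. A stability estimate for a value function then carries their guarantees back to the original model. The output of an HMM is also non-Markovian, and its lift is the conditional law of the future. Quantizing this lift produces a finite-state predictor.

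Two obstacles arise. First, the stability constant in [1] grows exponentially with the horizon, and our horizon is infinite. We remove this growth by requiring each codeword to dominate a fixed multiple of the measure it replaces. Second, quantizing after every letter is wasteful. We quantize periodically and buffer the letters in between. Balancing the codebook against the buffer gives the memory

$$
\Psi(n,\ell):=\ell\log\Big(1+\frac n\ell\Big)+n\log\Big(1+\frac \ell n\Big),
\qquad \ell:=\frac{\min\{\log d,n\}}{\varepsilon}. \tag{1.1}
$$

This is the entropy approximation of $\log\binom{n+\ell}{n}$, essentially the logarithm of the size of the type codebook used in [1, 18]. Most of the paper is devoted to proving that no other use of memory does better.

### 1.1. Related Work

The closest results fall into three groups.

**Prediction from finite windows:** The window of [21] uses memory of about $(\log n)(\log d)/\varepsilon$. Han, Jiang and Wu [8] study prediction of an unknown HMM, where the resource is the length of the trajectory. Kara and Yüksel [12] establish near-optimality of finite windows for control under filter stability. We take the model as known and bound the memory of arbitrary predictors.

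**Quantized filters:** The Markov property of the filter goes back to Blackwell [2], and finite-rank sources are the observable operator models of [10]. Boyen and Koller [3] control the error of approximate filtering through mixing. Marzen and Crutchfield [14] relate the cost of nearly optimal prediction of a fixed source to the dimension of its set of predictive states. Recently, Feng and Meng [4] analyzed filter rounding for positive transition matrices, with accuracy measured on queries about future events. They obtain the order $\log(1/\varepsilon)$ for nondegenerate positive two-state models. Our bounds need no positivity and are tight jointly in $n$, $d$ and $\varepsilon$. To our knowledge, no such characterization was known. Paying for a change of weights through domination is familiar from the fixed-share algorithm [9].

**Memory lower bounds:** Copying tasks separate Transformers from bounded-state models [11], and parity learning exhibits memory–sample trade-offs [5, 17]. Our hard instances must be generated by a source with only $n$ states, whose own memory is far smaller than the predictor's. They combine the index problem of one-way communication [13] with Rabin's automaton for binary expansions [16]. For the leading constant we use the sample-then-extract method of Nisan and Zuckerman [15] and Vadhan [22], together with the folded Reed–Solomon argument of [6, 7].

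### 1.2. Our contributions

**(I) The memory complexity of HMM prediction.** Theorem 3.4 constructs a deterministic automaton with memory $\Psi+O(\log n)$ for every source of rank at most $n$. Theorem 4.5 proves a matching lower bound of order $\Psi$, both for log-loss and for total variation.

**(II) Leading constants.** Theorem 5.2 shows that the memory is $(1+o(1))\,\ell\log(n/\ell)$ when $\ell\to\infty$ and $\ell\le n/(\log n)^{\omega(1)}$. Theorem 5.3 shows that it is $(\frac12+o(1))\,n\log(\ell/n)$ when $n\to\infty$, $\ell/n\to\infty$ and $d\ge3$.

For $\log d\le n$, the comparison with the window bound is as follows.

| Regime | Window bound [21] | Optimal memory |
|---|---|---|
| $\ell\to\infty$, $\ell=n^{o(1)}$ | $\ell\log n$ | $(1+o(1))\,\ell\log n$ |
| $\ell=n^{\alpha}$, $0<\alpha<1$ | $\ell\log n$ | $(1-\alpha+o(1))\,\ell\log n$ |
| $\ell\asymp n$ | $\ell\log n$ | $\Theta(n)$ |
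| $\ell\gg n$, $d\ge3$ | $\ell\log n$ | $(\frac12+o(1))\,n\log(\ell/n)$ |

### 1.3. Notation

- $\Sigma$: an alphabet of $d\ge2$ letters; $[n]:=\{1,\dots,n\}$.
- $\mu(z)$: the probability that a sequence with law $\mu$ begins with the word $z$.
- $\mu_z$: the conditional law of the remainder of that sequence.
- $\log$: the natural logarithm.
- $c,C$: positive absolute constants; $\asymp$ denotes equality up to such constants.
- $\ell,\Psi$: always as in (1.1).

## 2. The Lifted Model of Sequence Prediction

In this section we define the memory complexity and describe the measure-valued dynamics behind the upper bounds.

### 2.1. Letter-level dynamics

A *source* is a law $P$ on $\Sigma^{\mathbb N}$. An $n$-state HMM draws $H_0\in[n]$ from an initial law, and then draws each pair $(X_t,H_t)$ from a fixed kernel given $H_{t-1}$. The Bayes forecast $p_t$ is the law of $X_t$ given $X_1,\dots,X_{t-1}$.

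A *predictor with $S$ states* has a memory $M_t\in[S]$, with $M_0$ fixed, and operates by

$$
\hat p_t=v_t(M_{t-1},\omega)\in\mathcal P(\Sigma),\qquad M_t=u_t(M_{t-1},X_t,\omega).
$$

Here $\omega$ is a random seed independent of the source, and the maps $u_t,v_t$ may depend on $P$. Thus the clock and the randomness are free. We call the predictor an *automaton* if its maps depend on neither $t$ nor $\omega$. Its errors are

$$
R_{\rm KL}:=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,{\rm KL}(p_t\|\hat p_t),\qquad
R_{\rm TV}:=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,{\rm TV}(p_t,\hat p_t).
$$

Let ${\rm Mem}_{\rm KL}(n,d,\varepsilon)$ be the supremum, over HMMs with at most $n$ states, of the least $\log S$ for which $R_{\rm KL}\le\varepsilon$ is achievable. Define ${\rm Mem}_{\rm TV}$ in the same way. The inequalities of Pinsker and Jensen give

$$
{\rm Mem}_{\rm TV}(n,d,\sqrt\varepsilon)\le{\rm Mem}_{\rm KL}(n,d,\varepsilon). \tag{2.1}
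$$

### 2.2. Lifted dynamics and value function

The *rank* of $P$ is the dimension of $\mathcal L:={\rm span}\{P_z:P(z)>0\}$. An $n$-state HMM has rank at most $n$, because each $P_z$ is a mixture of the laws $P^h$ obtained by starting in state $h$. Let $\mathcal K(P)$ be the set of probability measures in $\mathcal L$.

The lifted dynamics sends the measure-state $\mu$ to $\mu_x$ when the letter $x$ arrives. Its value function is the log-loss on the remaining word,

$$
V(\mu,z):=-\log\mu(z).
$$

**Lemma 2.1.** *Let $P$ have rank $r$.*

(i) *The set $\mathcal K(P)$ is compact and convex, has dimension $r-1$, and is closed under conditioning.*

(ii) *If $\mu(x)>0$, then $V(\mu,xz)=-\log\mu(x)+V(\mu_x,z)$.*

(iii) *If $\nu\ge e^{-D}\mu$ as measures, then $V(\nu,z)\le V(\mu,z)+D$ for words $z$ of every length.*

*Proof.* The set $\mathcal K(P)$ is closed, bounded and convex in the finite-dimensional space $\mathcal L$. It spans $\mathcal L$ and lies in the hyperplane of total mass one, so its dimension is $r-1$. If $\mu=\sum_i c_iP_{z_i}$, then

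$$
\mu(x)\mu_x=\sum_i c_iP_{z_i}(x)P_{z_ix}\in\mathcal L,
$$

where null terms are omitted. This proves (i). Parts (ii) and (iii) follow from the definition of $V$. ∎

## 3. Quantitative Results for the Quantized Model

We first convert a quantizer of measure-states into a predictor. We then construct two quantizers and derive the upper bound.

### 3.1. Periodic quantization

Let $\mathcal K$ be a set of sources that contains $P$ and is closed under conditioning. A *quantizer with loss $D$* is a possibly random map $Q$ from $\mathcal K$ to a finite codebook $\mathcal Q\subseteq\mathcal K$ such that

$$
\mathbb E\,V(Q(\mu),z)\le V(\mu,z)+D\qquad\text{for all }\mu\in\mathcal K\text{ and all words }z.
$$

**Lemma 3.1.** *Given such a quantizer and $\tau\in\mathbb N$, there is a predictor with at most $2(|\mathcal Q|+1)d^{\tau-1}$ states such that, for every word $x_1\cdots x_T$,*

$$
\mathbb E\sum_{t\le T}-\log\hat p_t(x_t)\le-\log P(x_1\cdots x_T)+\frac{DT}{\tau}. \tag{3.1}
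$$

*In particular, $R_{\rm KL}\le D/\tau$. If $Q$ is deterministic, the predictor is an automaton.*

*Proof.* A state is a pair $(\nu,z)$, where $\nu\in\mathcal Q\cup\{P\}$ and $z$ is a word of length less than $\tau$. There are at most $2d^{\tau-1}$ such words. The initial state is $(P,\varnothing)$, and the forecast is the first-letter marginal of $\nu_z$. Each new letter is appended to $z$. When $z$ reaches length $\tau$, the state becomes $(Q(\nu_z),\varnothing)$, using fresh randomness. After a letter of forecast probability zero, the update is arbitrary.

Fix a word of positive $P$-probability, since otherwise (3.1) is trivial. Consider the loss incurred so far plus $V(\nu_z,\text{remaining word})$. This sum starts at $-\log P(x_1\cdots x_T)$ and ends at the total loss. By Lemma 2.1(ii), reading a letter leaves it unchanged. Each of the at most $T/\tau$ quantizations raises it by at most $D$ in conditional expectation. This proves (3.1). Averaging (3.1) under $P$ bounds $R_{\rm KL}$. ∎

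### 3.2. Quantizers for the measure-state

We use the covering theorem of Rogers and Zong [20], combined with Rogers' density bound [19]: *if $A,B\subset\mathbb R^s$ are convex bodies, then $A$ can be covered by at most $Cs\log(2s)\,{\rm vol}(A-B)/{\rm vol}(B)$ translates of $B$.*

**Lemma 3.2.** *Let $P$ have rank at most $n$, and let $\theta\in(0,1)$. Then $\mathcal K(P)$ has a deterministic quantizer with loss $-\log(1-\theta)$ and at most $Cn^2\theta^{-n}$ codewords.*

*Proof.* The case of rank one is trivial. Otherwise, identify $\mathcal K=\mathcal K(P)$ affinely with a convex body in $\mathbb R^s$, where $s<n$. Apply the covering theorem to $A=(1-\theta)\mathcal K$ and $B=-\theta\mathcal K$. Since $A-B=\mathcal K$, at most $Cn^2\theta^{-n}$ translates $\nu-\theta\mathcal K$ cover $A$. Discard those that miss $A$, so that every remaining $\nu$ lies in $\mathcal K$.

For every $\mu\in\mathcal K$, some remaining $\nu$ has the form $(1-\theta)\mu+\theta\kappa$ with $\kappa\in\mathcal K$. Hence $\nu\ge(1-\theta)\mu$, and Lemma 2.1(iii) applies. ∎

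For HMMs, unbiased rounding gives a smaller codebook at high resolution. We use it only in Theorem 5.3.

**Lemma 3.3.** *For an $n$-state HMM and $D\in(0,1]$, the set of mixtures of $P^1,\dots,P^n$ has a random quantizer with loss $2D$ and at most $\big(C\log(e/D)/\sqrt D\big)^n$ codewords.*

*Proof.* Write $\mu=\sum_h a_hP^h$ with $a$ a probability vector, and put $w_h=na_h+D$. Round each $\log w_h$ at random to an adjacent point $\log w_h'$ of $\sqrt D\,\mathbb Z$, preserving its mean. Set $a'=w'/\sum_h w'_h$ and $Q(\mu)=\sum_h a_h'P^h$.

Hoeffding's lemma gives $\mathbb Ew'_h\le e^{D/8}w_h$. Therefore

$$
\mathbb E\log a'_h\ge\log w_h-\log\big(n(1+D)e^{D/8}\big)\ge\log a_h-2D.
$$

The map $y\mapsto\log\sum_h e^{y_h}P^h(z)$ is convex and coordinatewise increasing. Jensen's inequality thus gives $\mathbb E\log Q(\mu)(z)\ge\log\mu(z)-2D$.

Every possible $w'$ satisfies $w'_h\ge D/e$ and $\sum_h w'_h\le6n$. The number of such grid vectors is at most

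$$
e^{6n}\Bigg(\sum_{i\in\mathbb Z:\ e^{i\sqrt D}\ge D/e}\exp\big(-e^{i\sqrt D}\big)\Bigg)^n
\le e^{6n}\Big(\frac{3\log(e/D)}{\sqrt D}\Big)^n. \qquad ∎
$$

**Theorem 3.4.** *For every source $P$ of rank at most $n$ and every $\varepsilon>0$, there is an automaton with*

$$
\log S\le\Psi(n,\ell)+2\log n+C
$$

*such that $\prod_{t\le T}\hat p_t(x_t)\ge e^{-\varepsilon T}P(x_1\cdots x_T)$ for every word. In particular, $R_{\rm KL}\le\varepsilon$.*

*Proof.* Use Lemma 3.2 with $\theta=n/(n+\ell)$. The loss is $D=\log(1+n/\ell)$, and

$$
\log|\mathcal Q|\le n\log(1+\ell/n)+2\log n+C.
$$

Apply Lemma 3.1 with $\tau=\lceil D/\varepsilon\rceil$. If $\log d\le n$, then $(\tau-1)\log d\le\ell\log(1+n/\ell)$. If $\log d>n$, then $D=\log(1+\varepsilon)$, so $\tau=1$ and no buffer is needed. ∎

*Remark 3.5 (Distributional robustness).* The guarantee holds word by word, so it survives misspecification. If the data follow any law $P'$ with $\limsup_T T^{-1}{\rm KL}(P'_{1:T}\|P_{1:T})\le\rho$, the same automaton has $R_{\rm KL}\le\rho+\varepsilon$ under $P'$.

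## 4. Lower Bounds for the Base Model

We now return to arbitrary predictors. The hard source watches one hidden address in a stream of random data, and later emits weak evidence about what it saw there. The predictor learns the address too late, so it has to track all addresses.

Call a source *episodic* if it concatenates i.i.d. random words, called episodes, from a prefix-free set. Its Bayes forecasts depend only on the current episode.

**Lemma 4.1.** *Let the episodes have mean length $\lambda<\infty$, and fix $T_0<\infty$. Suppose that every deterministic $S$-state predictor, run on one episode, incurs expected total error at least $\Delta$ within the first $T_0$ letters. Then every $S$-state predictor has average error at least $\Delta/\lambda$. This holds for either error measure. For total variation, $T_0=\infty$ is also allowed.*

*Proof.* Given $\omega$ and all earlier episodes, the predictor acts on the next episode as a deterministic $S$-state predictor. Let $N_T$ count the episodes that begin by time $T$. The expected error up to time $T+T_0$ is then at least $\Delta\,\mathbb EN_T$, and Wald's identity gives $\lambda\,\mathbb EN_T\ge T$. Let $T\to\infty$.

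Total variation errors are at most one. Truncation at $T_0$ therefore loses at most $\mathbb E(\text{length}-T_0)_+$ per episode, which tends to zero as $T_0\to\infty$. ∎

**Lemma 4.2.** *Let $W_1,\dots,W_J$ be independent and uniform on $\{0,\dots,2^k-1\}$. Let $M$ take at most $S$ values, where $\log_2S\le J(k-\frac12)$. If $\hat W_i$ depends only on $M$, $W_{<i}$ and independent randomness, then*

$$
\frac1J\sum_{i\le J}\mathbb E|W_i-\hat W_i|\ge\frac1{25}.
$$

*Proof.* Fix the independent randomness. By the chain rule, $\sum_iH(W_i\mid M,W_{<i})\ge\frac J2\log2$. Let $N_i$ be $W_i$ minus an integer nearest to $\hat W_i$, so that $|N_i|\le2|W_i-\hat W_i|$. Gibbs' inequality gives

$$
H(W_i\mid M,W_{<i})\le H(N_i)\le3\,\mathbb E|N_i|+\log\sum_{z\in\mathbb Z}e^{-3|z|}
\le6\,\mathbb E|W_i-\hat W_i|+0.1.
$$

Summing over $i$ proves the claim. ∎

**Lemma 4.3.** *Let $0<\gamma\le\frac12$ and $t\gamma^2\le\frac18$. Given a random pair $(\pi,Z)$, let $U$ be Bernoulli$(\pi)$. Let $Y_1,\dots,Y_{t+1}$ be copies of $U$, flipped independently with probability $(1-\gamma)/2$. Then, for every function $\phi$,*

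$$
\mathbb E\big|\Pr(Y_{t+1}=1\mid\pi,Z,Y_{1:t})-\phi(Z,Y_{1:t})\big|
\ge\frac\gamma2\inf_\psi\mathbb E|\pi-\psi(Z)|.
$$

*Proof.* Let $L_u(y)=\Pr(Y_{1:t}=y\mid U=u)$ and $L_\pi=\pi L_1+(1-\pi)L_0$. The conditional probability in the statement equals $\frac{1-\gamma}2+\gamma f_y(\pi)$, where $f_y(\pi)=\pi L_1(y)/L_\pi(y)$ is a bijection of $[0,1]$.

Clipping $\phi$ only reduces its error, so we may write $\phi(Z,y)=\frac{1-\gamma}2+\gamma f_y(\hat\pi)$ with $\hat\pi=\hat\pi(Z,y)\in[0,1]$. Then

$$
L_\pi(y)\,|f_y(\pi)-f_y(\hat\pi)|
=\frac{L_0(y)L_1(y)}{L_{\hat\pi}(y)}|\pi-\hat\pi|
\ge\min\{L_0(y),L_1(y)\}\,|\pi-\hat\pi|.
$$

Take expectations for each fixed $y$ and sum over $y$. This gives the lower bound $\gamma\,(1-{\rm TV}(L_0,L_1))\inf_\psi\mathbb E|\pi-\psi(Z)|$. Finally,

$$
{\rm KL}(L_0\|L_1)=t\gamma\log\frac{1+\gamma}{1-\gamma}\le3t\gamma^2,
$$

so Pinsker's inequality gives ${\rm TV}(L_0,L_1)\le\frac12$. ∎

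**Proposition 4.4.** *Let $G,b,m,k\in\mathbb N$ with $2^b\le d$. There is an HMM with at most $5Gbm2^m$ states on which every predictor with $\log_2S\le Gbm(k-\frac12)$ satisfies*

$$
R_{\rm TV}>c_0\,\frac{4^{-k}}{\sqrt G},\qquad c_0:=\frac1{5000}.
$$

*Proof.* Put $w=2Gk$ and $\gamma=1/(2\sqrt w)$. Identify $2^b$ letters with $\{0,1\}^b$ and call them data letters. Two letters also serve as the symbols $0$ and $1$. The role of each letter will be determined by the preceding output.

**Step 1: The source.** An episode draws a uniform hidden address $(g,a)\in[G]\times[b]$ and sets a hidden register $U\in\{0,1\}^m$ to zero. It then has three phases.

*Writing.* This phase runs in rounds of $G$ slots. An ordinary slot emits the flag $0$ followed by $m$ independent uniform data letters. Slot $g$ of each round is special. With probability $1/(2k)$ it emits the flag $1$ and ends the phase. Otherwise it emits as an ordinary slot does, and each $U_j$ is overwritten, independently with probability $\frac12$, by bit $a$ of the $j$-th data letter.

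*Announcing.* The source emits one letter encoding $a$.

*Reading.* For $j=1,\dots,m$, the source repeats the following. With probability $1/w$ it emits the flag $1$ and finishes with $j$. Otherwise it emits the flag $0$ and a copy of $U_j$ flipped with probability $(1-\gamma)/2$.

The episodes form a prefix-free set. During writing, the chain stores $a$, $U$, the position within the slot, and the number of slots until the next special one. It does not store the round number or $g$ itself. The three phases together need at most

$$
\big(G(m+1)b+b+2m\big)2^m\le5Gbm2^m
$$

states. The mean episode length is at most $w(m+1)+1+2wm\le5wm$.

**Step 2: The posterior.** Let $I$ be the number of completed rounds. It is independent of the address and the data, and $\Pr(I\ge k)=(1-\frac1{2k})^k\ge\frac12$. Condition on $I=i\ge k$ and on the data of the first $i-k$ rounds.

Let $x^{(s)}_{g,a,j}$ be bit $a$ of data letter $j$ in slot $g$ of round $s$. After the announcement, the output has revealed $(g,a)$. Given this output, the bits $U_j$ are independent with means

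$$
\pi_{g,a,j}=\sum_{s=1}^i2^{-(i-s+1)}x^{(s)}_{g,a,j}
=2^{-k}W_{g,a,j}+\text{a fixed number}.
$$

Here $W_{g,a,j}$ is the integer formed by the last $k$ of these bits. As $(g,a,j)$ varies, these $Gbm$ integers are independent and uniform on $\{0,\dots,2^k-1\}$.

Fix a deterministic predictor, and let $M$ be its state at the end of round $i$. The pair $(M,W)$ is independent of the address. For a given address, let $Z_{g,a,j}$ consist of the predictor's state and the time at which the reading of $U_j$ begins. It is determined by $M$, the data of round $i+1$, and the readings of $U_1,\dots,U_{j-1}$. It can therefore be generated from $M$, $(W_{g,a,j'})_{j'<j}$ and independent randomness.

Put $e_{g,a,j}=\inf_\psi\mathbb E|\pi_{g,a,j}-\psi(Z_{g,a,j})|$. Lemma 4.2, with the indices in lexicographic order, gives

$$
\frac1{Gbm}\sum_{g,a,j}e_{g,a,j}\ge\frac{2^{-k}}{25}. \tag{4.1}
$$

**Step 3: The prediction error.** For $0\le t<w/2$, the $(t+1)$-th noisy copy of $U_j$ is emitted with probability $(1-1/w)^{t+1}\ge\frac12$, independently of everything else. Since $t\gamma^2\le\frac18$, Lemma 4.3 shows that the expected total variation error on this letter is at least $\gamma e_{g,a,j}/2$.

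The reading of $U_j$ thus contributes at least $\sqrt w\,e_{g,a,j}/16$. By (4.1) and $\Pr(I\ge k)\ge\frac12$, an episode contributes at least $m\sqrt w\,2^{-k}/800$. Lemma 4.1 now gives

$$
R_{\rm TV}\ge\frac{2^{-k}}{4000\sqrt{2Gk}}>c_0\frac{4^{-k}}{\sqrt G}. \qquad ∎
$$

**Theorem 4.5.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $n\ge20$, $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$
c\,\Psi(n,\ell)\le{\rm Mem}_{\rm TV}(n,d,\sqrt\varepsilon)\le{\rm Mem}_{\rm KL}(n,d,\varepsilon)\le C\,\Psi(n,\ell).
$$

*Proof.* Take $\varepsilon_0=c_0^2/16$. Then $\ell\ge1$, so $\Psi\ge\log(1+n)$. The last two inequalities follow from (2.1) and Theorem 3.4.

For the first inequality, set

$$
b=\Big\lfloor\min\Big\{\log_2d,\frac n{20}\Big\}\Big\rfloor,\qquad
G_1=\frac{c_0^2}{16\varepsilon},\qquad G_2=\frac n{20b}.
$$

All three are at least one, and $bG_1\asymp\ell$ and $bG_2\asymp n$. Choose

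$$
G=\lfloor\min\{G_1,G_2\}\rfloor,\qquad
k=1+\lfloor\log_{16}(G_1/G)\rfloor,\qquad
m=1+\lfloor\log_4(G_2/G)\rfloor.
$$

Then $5Gbm2^m\le5Gb4^m\le n$ and $c_04^{-k}/\sqrt G\ge\sqrt\varepsilon$. By Proposition 4.4, achieving $R_{\rm TV}\le\sqrt\varepsilon$ requires

$$
\log_2S\ge\tfrac12Gbmk\ \ge\ c\min\{n,\ell\}\big(1+|\log(n/\ell)|\big).
$$

The right-hand side is of order $\Psi(n,\ell)$. ∎

*Remark 4.6 (Conventions for HMMs).* Some authors require each letter to be emitted from a single hidden state, independently of the transition. In Proposition 4.4, each transition interacts with at most one bit of the letter. Recording that bit doubles the number of states and meets this convention.

One may also start the chain in a stationary law. Given $H_0$, the output is one partial episode followed by i.i.d. episodes. Revealing $H_0$ changes the Bayes forecasts by a total expected divergence of at most $\log n$, which affects neither average error.

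## 5. Sharp Constants in the Memory Bound

We now determine the leading constant for log-loss on both sides of $\ell\approx n$.

### 5.1. The coarse regime

In Proposition 4.4, a predictor that remembers half of the addresses avoids half of the error. To match Theorem 3.4 exactly, we need a source on which remembering any fixed fraction of the data, short of all of it, is almost useless. The following lemma is the folded Reed–Solomon argument of [6, 7]. We include its proof.

Let $q$ be prime and let $\zeta$ generate $\mathbb F_q^*$. For $f\in\mathbb F_q[Y]$, write

$$
\Gamma_f(y)=\big(f(y),f(\zeta y),\dots,f(\zeta^{j-1}y)\big).
$$

**Lemma 5.1.** *Let $j,N,r,h\in\mathbb N$ with $N,r\le q-1$ and $h\le q$. Let $\mathcal T\subseteq\mathbb F_q\times\mathbb F_q^j$ satisfy $|\mathcal T|<Nh^j$. Then fewer than $q^j$ polynomials $f$ of degree less than $r$ have $(y,\Gamma_f(y))\in\mathcal T$ for at least $N+jhr$ values of $y$.*

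*Proof.* By counting coefficients, some nonzero polynomial $F(Y,Y_1,\dots,Y_j)$ vanishes on $\mathcal T$ and has degree less than $N$ in $Y$ and less than $h$ in each $Y_i$. For each $f$ in question, $F(Y,\Gamma_f(Y))$ has more roots than its degree, so it is zero.

The polynomial $Y^{q-1}-\zeta$ is irreducible. Indeed, a root $\xi$ satisfies $\xi^q=\zeta\xi$ and hence has $q-1$ Frobenius conjugates. In the field $\mathbb F_q[Y]/(Y^{q-1}-\zeta)$ we have $f(\zeta^iY)=f(Y)^{q^i}$. Thus $f$ is a root of

$$
F(Y,W,W^q,\dots,W^{q^{j-1}}),
$$

viewed as a polynomial in $W$ over this field. This polynomial is nonzero because $N\le q-1$ and $h\le q$, and its degree is less than $q^j$. Since $r\le q-1$, distinct $f$ give distinct field elements. ∎

**Theorem 5.2.** *Along any sequence of parameters with $\varepsilon\le1$, $n\to\infty$, $\ell\to\infty$ and $\log(n/\ell)/\log\log n\to\infty$,*

$$
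{\rm Mem}_{\rm KL}(n,d,\varepsilon)=(1+o(1))\,\Psi(n,\ell)
=(1+o(1))\,\frac{\log d}{\varepsilon}\log\frac{n\varepsilon}{\log d}.
$$

*Proof.* Put $\Lambda=\log(n/\ell)$. Eventually $\ell<n$, so $\ell=(\log d)/\varepsilon$ and $\Psi=(1+o(1))\ell\Lambda$. Since $\ell\to\infty$, we also have $\log n=o(\Psi)$. The upper bound is therefore Theorem 3.4. For the lower bound, fix $\delta\in(0,1/10)$. Asymptotic notation below may depend on $\delta$.

**Step 1: Parameters.** Put $(B,b)=(d,1)$ if $d\le2^{1/\delta}$, and $(B,b)=(2,\lfloor\log_2d\rfloor)$ otherwise. A data letter carries $b$ digits in base $B$, where $B$ is bounded and $b\log B\ge(1-\delta)\log d$. Set

$$
w=\lceil1/\delta\rceil,\qquad
G=\Big\lfloor\frac{(1-10\delta)\Lambda}{\varepsilon w}\Big\rfloor,\qquad K=Gwb.
$$

Then $G\to\infty$ and $K=\Theta(\ell\Lambda)$, and eventually $K\le n$.

Fix $\beta\in(0,1/8)$ with $h_2(4\beta)+4\beta\le\delta/2$, where $h_2$ is the binary entropy in bits. Put $K'=\lfloor(1-\beta)K\rfloor$ and $J=\min\{K',\log^2n\}$, and note that $J/\Lambda\to\infty$. Finally, choose a prime $q$ between $(\log n)^{4/\delta}$ and twice that value, and put $j=\lfloor(1-\delta)\Lambda/\log q\rfloor$. By hypothesis, $\log q=o(\Lambda)$.

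**Step 2: A sampling pattern.** We claim that some $A\subseteq[K']$ with $|A|\le2J$ has the following property, uniformly over all $E\subseteq[K]$ with $|E|\ge4\beta K$:

$$
|E\cap(s+A)|\ge\beta J\quad\text{for all but }o(K)\text{ integers }s\in[0,\beta K]. \tag{5.1}
$$

Include each element of $[K']$ in $A$ independently with probability $\rho=J/K'$. Regard $\varphi=\mathbf 1_A-\rho\mathbf 1_{[K']}$ as a function on $\mathbb Z_K$. If $\rho=1$, then $\varphi=0$. Otherwise $J=\log^2n$. Bernstein's inequality and a union bound over the $K\le n$ frequencies then give a choice of $A$ for which all unnormalized Fourier coefficients of $\varphi$ are $O(J^{0.9})$. In particular, $|A|\le2J$. By Parseval's identity,

$$
\sum_{s\in\mathbb Z_K}\Big|\sum_t\varphi(t)\mathbf 1_E(s+t)\Big|^2=o(J^2K).
$$

For $0\le s\le\beta K$, we have $\rho\,|E\cap(s+[K'])|\ge\rho(3\beta K-1)\ge2\beta J$. Each shift violating the inequality in (5.1) therefore contributes at least $\beta^2J^2$ to the sum. This proves the claim.

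**Step 3: The source.** A slot consists of the flag $0$ and $w$ uniform data letters. An episode emits $I$ idle slots, then $G$ active slots, and then the flag $1$. Here $I+1$ is geometric with mean $\delta\beta G$. Idle and active slots look alike. Let $Z_1,Z_2,\dots$ be the emitted digits.

On becoming active, the source draws uniform $a\in\{0,\dots,wb-1\}$ and $y\in\mathbb F_q$. Put $s=Iwb+a$, and let $f\in\mathbb F_q[Y]$ have coefficient sequence $(Z_t)_{t\in s+A}$. Since $q>B$, this polynomial determines these digits. The source accumulates $U=\Gamma_f(y)$, which is linear in the digits, as they are emitted. After the flag $1$, it emits fixed-length encodings of $a$, $y$ and $U$, in this order.

While active, the chain stores its position in the active phase, together with $a$, $y$ and the partial value of $U$. In all, it needs

$$
O(\ell\Lambda q^{j+1})=\ell\,e^{(1-\delta+o(1))\Lambda}\le n
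$$

states. The final encodings take $O(1+\Lambda/\log d)=o(\Lambda/\varepsilon)$ letters. Hence the mean episode length eventually satisfies

$$
\lambda\le(1+\delta)G(w+1)+o(\Lambda/\varepsilon)\le(1-7\delta)\Lambda/\varepsilon. \tag{5.2}
$$

The shift $s$ is independent of the digits and takes each value with probability at most $1/(\delta\beta K)$. By Markov's inequality, $\Pr(s>\beta K)\le\delta$.

**Step 4: The sampled digits remain uncertain.** This step follows [15]. Fix a deterministic predictor with $S\le B^{(1-\delta)K}$ states. Let $M$ be its state after the first $G$ slots of the episode, so that $M$ is a function of $Z_1,\dots,Z_K$. Let $\hat Z_t$ be a most likely value of $Z_t$ given $(M,Z_{<t})$, and put $E=\{t\le K:Z_t\ne\hat Z_t\}$.

The first $K$ digits are determined by $M$, $E$ and $(Z_t)_{t\in E}$. Consequently,

$$
\Pr(|E|<4\beta K)\le S\,2^{h_2(4\beta)K}B^{4\beta K}B^{-K}\le B^{-\delta K/2}=o(1).
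$$

Together with (5.1), this shows that the event

$$
\mathcal E=\{s\le\beta K,\ |E\cap(s+A)|\ge\beta J\}
$$

has probability at least $1-\delta-o(1)$.

Condition on $M$, on a shift $s\le\beta K$, and on the digits $Z_{>K}$. For fixed digits $(z_t)_{t\in s+A}$, consider

$$
\prod_{t\in s+A}\mathbf 1\{Z_t=z_t\}\,2^{\mathbf 1\{z_t\ne\hat Z_t\}}.
$$

Each factor has conditional mean at most one given the earlier digits, because any value other than $\hat Z_t$ has probability at most $\frac12$. The product thus has mean at most one. It follows that, for every fixed polynomial $f_0$,

$$
\Pr(f=f_0,\ \mathcal E\mid M,s,Z_{>K})\le2^{-\beta J}. \tag{5.3}
$$

**Step 5: The prediction error.** When $U$ is emitted, it is determined by the preceding output. The total divergence on its encoding therefore equals $-\log\hat P(U\mid y)$, where $\hat P(u\mid y)$ is the product of the predictor's forecasts along the encoding of $u$. The function $\hat P$ is determined by $(M,s,Z_{>K})$, and $\sum_u\hat P(u\mid y)\le1$.

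Put $h=\lceil q^{1-\delta}\rceil$ and $N=\lceil\delta q\rceil$, and let

$$
\mathcal T=\{(y,u):\hat P(u\mid y)>1/(\delta h^j)\}.
$$

Then $|\mathcal T|<Nh^j$. Since $j|A|\le2\log^3n$ and $q^\delta\ge\log^4n$, eventually $N+jh|A|\le2\delta q$.

By Lemma 5.1, fewer than $q^j$ polynomials meet $\mathcal T$ at $2\delta q$ or more values of $y$. By (5.3), the probability that $\mathcal E$ occurs and $f$ is one of them is at most $q^j2^{-\beta J}=o(1)$. Since $y$ is independent of the digits and of $s$,

$$
\Pr\big(\mathcal E,\ (y,U)\notin\mathcal T\big)\ge1-3\delta-o(1).
$$

On this event the episode has bounded length, and the divergence is at least $\log(\delta h^j)\ge((1-\delta)^2-o(1))\Lambda$. Lemma 4.1 therefore applies with $\Delta=(1-6\delta)\Lambda$, and (5.2) gives $R_{\rm KL}>\varepsilon$. We conclude that

$$
{\rm Mem}_{\rm KL}(n,d,\varepsilon)\ge(1-\delta)K\log B
\ge\big((1-\delta)^2(1-10\delta)-o(1)\big)\ell\Lambda.
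$$

Letting $\delta\to0$ completes the proof. ∎

### 5.2. The fine regime

**Theorem 5.3.** *Along any sequence of parameters with $d\ge3$, $n\to\infty$ and $\ell/n\to\infty$,*

$$
{\rm Mem}_{\rm KL}(n,d,\varepsilon)=\big(\tfrac12+o(1)\big)\Psi(n,\ell)
=\big(\tfrac12+o(1)\big)\,n\log\frac\ell n.
$$

*Proof.* **Upper bound.** Use Lemma 3.3 with $D=n/(2\ell)$ and Lemma 3.1 with $\tau=\lceil n/\min\{\log d,n\}\rceil$. Then $2D/\tau\le\varepsilon$ and $(\tau-1)\log d\le n$. Hence

$$
\log S\le\frac n2\log\frac\ell n+O\Big(n\log\log\frac\ell n\Big).
$$

**Lower bound.** We modify Proposition 4.4 so that almost every hidden state contributes an independent coordinate to the posterior. Fix an integer $m\ge5$, and write $c_m$ for positive constants depending only on $m$. Put

$$
\alpha=2^{-1/m},\qquad
b=\Big\lfloor\min\Big\{\log_2(d-1),\frac n{m^3}\Big\}\Big\rfloor,\qquad
G=\Big\lfloor\frac n{b(m+1)}\Big\rfloor-m-1.
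$$

For large $n$, we have $b\ge1$, $b/\varepsilon\ge c_m\ell$ and $Gbm\ge(1-4/m)n$. Reserve one letter $\#$ in addition to $2^b$ data letters. The integer $k$ will be chosen below.

An episode draws a uniform address $(g,a)\in[G]\times[b]$ and sets $U=0$, where now $U\in\{0,1,\dots,m\}$. A round has $G$ slots, each consisting of one uniform data letter. In slot $g$, with probability $1/(2km)$, the source instead emits $\#$, then $a$, then a fixed-length encoding of $U$ in at most $m$ letters, and the episode ends. If it does not stop, it updates $U$ as follows:

- With probability $1-\alpha$, it overwrites $U$ by bit $a$ of the emitted letter.
- With probability $\alpha$, it applies to $U$ the cycle $1\to2\to\dots\to m\to1$, which fixes $0$.

This chain has at most $(G+1+m)b(m+1)\le n$ states. Its mean episode length is at most $2kmG+m+2$.

Let $I$ be the number of completed rounds. Then $\Pr(I\ge km)\ge\frac12$ and $\mathbb EI\le2km$, so $\Pr(km\le I\le8km)\ge\frac14$. Condition on a value $I=i$ in this range and on the data of the first $i-km$ rounds. Let $x^{(s)}_{g,a}$ be bit $a$ of slot $g$ in round $s$. For $j\in[m]$, the posterior probability of $U=j$ just before $U$ is emitted is

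$$
\pi_{g,a,j}=(1-\alpha)\sum_{\substack{0\le t<i\\ t\equiv j-1\ ({\rm mod}\ m)}}\alpha^t x^{(i-t)}_{g,a}
=2(1-\alpha)\alpha^{j-1}2^{-k}W_{g,a,j}+\text{a fixed number}.
$$

Here we used $\alpha^m=\frac12$. The integers $W_{g,a,j}$ are formed from disjoint sets of $k$ data bits, so they are independent and uniform on $\{0,\dots,2^k-1\}$.

Suppose that $\log_2S\le Gbm(k-\frac12)$. Let $\hat\pi_{g,a,j}$ be the probability that the predictor assigns to the encoding of $j$. It depends only on the predictor's state after round $i$ and on independent later data. Since $2\alpha^{j-1}\ge1$, Lemma 4.2 gives

$$
\frac1{Gbm}\sum_{g,a,j}\mathbb E|\pi_{g,a,j}-\hat\pi_{g,a,j}|\ge\frac{(1-\alpha)2^{-k}}{25}.
$$

By the chain rule and the inequalities of Pinsker and Jensen, the expected total divergence on the encoding of $U$ is at least $c_m4^{-k}$. The episodes under consideration have bounded length, so Lemma 4.1 yields

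$$
R_{\rm KL}\ge\frac{c_m}{Gk4^k}\ge\frac{c_m\,\varepsilon\,\ell}{n\,k4^k}.
$$

The right-hand side exceeds $\varepsilon$ for a suitable $k=(\frac12-o(1))\log_2(\ell/n)$. Thus

$$
{\rm Mem}_{\rm KL}(n,d,\varepsilon)\ge\Big(1-\frac4m\Big)\Big(\frac12-o(1)\Big)n\log\frac\ell n.
$$

Letting $m\to\infty$ completes the proof. ∎

## 6. Conclusion

The worst-case memory needed to predict an $n$-state HMM is of order $\log\binom{n+\ell}{n}$, where $\ell=\min\{\log d,n\}/\varepsilon$ (Theorem 4.5). It is attained by storing one quantized measure-state and a buffer of recent letters. The same construction works for every source of rank at most $n$ and on every individual sequence (Theorem 3.4). Its leading constant is optimal in the coarse regime (Theorem 5.2), while random rounding attains the optimal constant $\frac12$ in the fine regime (Theorem 5.3).

These results count only the information carried from one step to the next. They do not count the description of the model or the cost of computing an update. The leading constant remains open near $\ell=n$. In the fine regime, it also remains open for binary alphabets and for deterministic automata.
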